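\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\sg}[2]{\lfloor #1\rceil^{#2}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{Finite-time optimal pricing control in distribution networks with convex costs and unknown Lipschitz supply and demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats optimal routing in a connected inventory network whose supply and demand are neither measured nor modeled. The supply is assumed to be bounded, Lipschitz, balanced, and below every cut capacity by some margin. The line costs are arbitrary closed, convex and coercive functions, so optimal flows may be non-unique and optimal prices may jump. A distributed switching controller is constructed from exact measurements of the storage levels. Its flows are continuous and never violate a capacity bound, its states remain bounded, and after a finite time all levels are equal and the flow is exactly optimal. No bound on the supply has to be known. The lines share one scalar shaping function. In general it depends on the network and the costs, but one fixed choice serves all networks with piecewise analytic or locally strongly convex costs.
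\end{abstract}

\section{Introduction}

A distribution network holds a commodity in inventories and moves it along lines of limited capacity. For a constant supply and demand, the cheapest routing solves a classical problem of network optimization \cite{RockNet,AMO}. When supply and demand keep changing, the cheapest routing changes too, and every tracking error accumulates in the inventories. A feedback controller therefore has two tasks: it should follow the moving optimum, and it should equalize the storage levels.

For constant unknown demand, these tasks are well understood. Decentralized laws with optimal steady-state flows are given in \cite{Bauso,Blanchini}, and balancing and regulation under flow constraints are treated in \cite{Wei,Trip}. Supplies generated by a known exo-system can be handled by internal model controllers on the lines \cite{DePersis,BD}, with optimal routing for quadratic costs.

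The closest work is that of B\"urger, De Persis and Allg\"ower \cite{BDA}; see also \cite{BDAj}. Theorem~1 of \cite{BDA} gives asymptotic balancing and optimal routing for smooth costs of Legendre type. Its controller is centralized and uses the supply and its derivative. It requires every cut to have infinite capacity, and it enforces the line capacities only in the limit. A distributed design, and a design that does not measure the supply, are left open there. In time-varying optimization, exact tracking under constraints is achieved in \cite{Fazlyab,Xu} for strongly convex costs, using time derivatives of the data. Smooth algorithms need an internal model of the time variation \cite{Bianchin}.

We answer both questions of \cite{BDA} with a nonsmooth controller. Theorem~\ref{thm} strengthens \cite[Theorem~1]{BDA} as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & \cite[Theorem 1]{BDA} & Theorem \ref{thm}\\
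\hline
costs & smooth, Legendre type & closed, convex, coercive\\
cut capacities & infinite & above the supply by some margin\\
supply & measured, known exo-system & unknown, bounded, Lipschitz\\
line capacities & met asymptotically & met at all times\\
implementation & centralized & distributed\\
convergence & asymptotic & finite time\\
\hline
\end{tabular}
\end{center}
Both results assume a balanced supply and exact level measurements. Our controller is a differential inclusion with a gain update, and its internal prices switch. It uses a shaping function that is fixed at the design stage and is independent of the supply. We assume neither uniqueness of the optimal flow nor any rate of growth of the cost around the optimal set.

Several ingredients are borrowed. Switching multipliers go back to \cite{Korovin}, and the supply is reconstructed by Levant's differentiator \cite{Levant}. Raising a gain until sliding occurs is a known device \cite{Negrete}, and the balancing law is a finite-time consensus law in the spirit of \cite{WangHong}. Lyapunov functions built from Fenchel--Young gaps are used for homogeneous sliding-mode systems in \cite{Cruz,Aldana}. The new element is the routing dynamics of Proposition~\ref{prop.track} and its analysis. There a modified gap is minimized over the moving set of optimal flows, and a cycle argument locates the minimizer.

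Section~\ref{sec.model} states the model and the assumptions on the supply. Section~\ref{sec.routing} constructs dynamics that track the optimal flows of a known supply. Section~\ref{sec.feedback} closes the loop and proves the main theorem, and Section~\ref{sec.example} works out an example. The facts needed about static flow problems are proved in the appendix.

\medskip
\noindent\textbf{Preliminaries:}
We write $\|\cdot\|$ for the maximum norm and $\dist$ for the associated distance. Further, $\sat a=\max\{-1,\min\{1,a\}\}$ and $\sg{a}{\nu}=|a|^\nu\operatorname{sign}a$. The set $\Sgn(a)$ is $\{\operatorname{sign}a\}$ for $a\neq0$ and $[-1,1]$ for $a=0$. Scalar maps act on vectors componentwise, and $\partial$ denotes the convex subdifferential. The graph is connected, with $n\ge2$ nodes, $m$ lines and incidence matrix $B$, so the range of $B$ is $\mc R(B)=\1^\perp$. A solution of a differential inclusion is a locally absolutely continuous function that satisfies it almost everywhere. If the right-hand side is upper semicontinuous with nonempty compact convex values, then solutions exist and can be continued while they stay bounded \cite[\S7]{Filippov}. Our statements concern all solutions.

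\section{Time-varying distribution problems}\label{sec.model}

The storage levels $x\in\R^n$, the flows $\lambda\in\R^m$ and the supply/demand $d\in\R^n$ are related by
\begin{equation}\label{plant}
\dot x=B\lambda+d(t).
\end{equation}
The flows have to satisfy
\begin{equation}\label{box}
\underline\lambda_k\le\lambda_k(t)\le\bar\lambda_k\qquad\text{for all }t\ge0,\quad k=1,\dots,m,
\end{equation}
where $-\infty\le\underline\lambda_k<\bar\lambda_k\le\infty$. One-way lines and unconstrained lines are thus allowed.

\begin{assumption}\label{a.lip}
There is $L>0$ such that $\|d(t)\|\le L$ and $\|d(t)-d(t')\|\le L|t-t'|$ for all $t,t'\ge0$.
\end{assumption}

This covers the supplies $d=Pw$ of \cite{BDA}, where $w$ follows a continuous vector field in a compact invariant set.

\begin{assumption}\label{a.bal}
$\1^Td(t)=0$ for all $t\ge0$.
\end{assumption}

For a node set $S$ with indicator vector $\1_S$, let $\capa(S)$ be the supremum of the outflow $-\1_S^TB\lambda$ over the box \eqref{box}. For symmetric bounds, this is the sum of the capacities of the lines in the cut.

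\begin{assumption}\label{a.cut}
There is $\epsilon>0$ such that $\1_S^Td(t)\le\capa(S)-\epsilon$ for all $t\ge0$ and all nonempty proper node sets $S$.
\end{assumption}

For a constant supply this assumption is necessary. Indeed, if $\1_S^Td\ge\capa(S)$, then $\1_S^Tx$ cannot decrease under \eqref{box}, so an initial surplus in $S$ is never removed.

The strictly feasible supplies form the set
\[
\mc O=\{-B\lambda:\ \underline\lambda_k<\lambda_k<\bar\lambda_k\text{ for all }k\},
\]
which is convex and open relative to $\mc R(B)$.

\begin{proposition}[Feasibility]\label{prop.feas}
Let Assumptions \ref{a.lip}--\ref{a.cut} hold. Then (i) the average level $x^{\rm avg}=\frac1n\1^Tx$ is constant, and (ii) $d(t)$ stays in a compact set $\mc D_0\subset\mc O$ that depends only on the network, $L$ and $\epsilon$.
\end{proposition}

\begin{proof}
The first claim follows from $\1^TB=0$. For the second, let $\mc D_0$ consist of the balanced vectors of norm at most $L$ that satisfy the inequalities of Assumption~\ref{a.cut}. Move every finite capacity bound inward by a positive amount of at most $\epsilon/m$, keeping the intervals nonempty. Each cut loses at most $\epsilon$ of its capacity. The feasible distribution theorem \cite[Ch.~3]{RockNet} states that, for balanced $d$, the equation $B\lambda+d=0$ is solvable in a product of nonempty closed intervals if and only if $\1_S^Td\le\capa(S)$ for all $S$. Applied to the smaller box, it gives $\mc D_0\subset\mc O$.
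\end{proof}

\section{Optimal Time-Varying Routing}\label{sec.routing}

Line $k$ has a cost $\mc P_k:\R\to\R\cup\{\infty\}$, which also encodes its capacity.

\begin{assumption}\label{a.cost}
Each $\mc P_k$ is closed and convex, the interior of its effective domain is $(\underline\lambda_k,\bar\lambda_k)$, and $\mc P_k(a)\to\infty$ as $|a|\to\infty$.
\end{assumption}

The last requirement is automatic for a line of finite capacity. The assumption admits the Legendre-type costs of \cite{BDA} as well as linear costs with capacity bounds. With $\mc P(\lambda)=\sum_k\mc P_k(\lambda_k)$, the static problem is
\begin{equation}\label{static}
J(d)=\min\{\mc P(\lambda):\ B\lambda+d=0\}.
\end{equation}
Its solution set $\Lambda(d)$ is nonempty and compact for $d\in\mc O$. By convexity, for any $d$ we have $\lambda\in\Lambda(d)$ whenever some price vector $\zeta$ satisfies
\begin{equation}\label{kkt}
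B\lambda+d=0,\qquad [B^T\zeta]_k\in\partial\mc P_k(\lambda_k)\quad\text{for all }k.
\end{equation}

\begin{lemma}[Optimal flows]\label{lem.static}
Let Assumption \ref{a.cost} hold and let $d,d'\in\mc O$.
\begin{enumerate}
\item[(i)] There is $\zeta(d)$ such that $\Lambda(d)$ is the set of solutions of \eqref{kkt} with $\zeta=\zeta(d)$. These prices can be chosen bounded on compact subsets of $\mc O$.
\item[(ii)] $\dist(\lambda,\Lambda(d'))\le\frac12\|d-d'\|_1$ for every $\lambda\in\Lambda(d)$.
\item[(iii)] Let $w_k:\R\to\R$ be strictly decreasing to the left of $\xi_k$ and strictly increasing to its right. If $\lambda^*$ minimizes $\sum_kw_k(\lambda_k)$ over $\Lambda(d)$, then $\|\lambda^*-\lambda'\|\le m\|\xi-\lambda'\|$ for every $\lambda'\in\Lambda(d)$.
\end{enumerate}
\end{lemma}

Part (i) is standard duality. Part (ii) is a form of the sensitivity results of Granot and Veinott \cite{Granot}, and (iii) is a proximity estimate in the style of \cite{Cook}. By (ii), optimal flows move with bounded speed, whereas optimal prices can jump (Section~\ref{sec.example}). We therefore keep the flows, and not the prices, in the controller state.

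To work with bounded marginal costs, define for $R>0$
\[
\mc P_k^R(a)=\min_{a'}\{\mc P_k(a')+R|a-a'|\},\qquad
F_R(\mu,d)=\sum_k\mc P_k^R(\mu_k)+R\|B\mu+d\|_1 .
\]
The function $\mc P^R_k\le\mc P_k$ is convex, $R$-Lipschitz and nondecreasing in $R$. As verified in the appendix,
\begin{equation}\label{env}
\text{if }|p|<R,\text{ then }\ p\in\partial\mc P_k^R(a)\iff p\in\partial\mc P_k(a),\ \text{ and in that case }\mc P_k^R(a)=\mc P_k(a).
\end{equation}
The controller must react more strongly when the cost is flatter near its optimum. This is arranged by a shaping function, which we call a gauge.

\begin{definition}\label{def.gauge}
A \emph{gauge} is an odd continuous function $h:\R\to\R$ such that $h(a)=1$ for $a\ge1$, and $h(a)/a$ is positive and nondecreasing on $(0,1]$. It is \emph{admissible} if for every compact $\mc D\subset\mc O$ and every $C\ge1$ there are $R,c>0$ such that
\begin{equation}\label{growth}
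F_R(\mu,d)-J(d)\ge c\,\Delta\,h(C\Delta),\qquad\Delta=\dist(\mu,\Lambda(d)),
\end{equation}
for all $\mu\in\R^m$ and $d\in\mc D$.
\end{definition}

Call $\mc P_k$ \emph{regular} if every compact interval on which $\partial\mc P_k$ is nonempty splits into finitely many pieces with the following property. In the interior of each piece, either $\mc P_k$ is affine, or there are $\kappa>0$ and $\nu\ge1$ such that $|p-p'|\ge\kappa|a-a'|^\nu$ for all $p\in\partial\mc P_k(a)$ and $p'\in\partial\mc P_k(a')$. Costs made of finitely many analytic pieces on each such interval are regular. So are costs that are strongly convex on each such interval, such as smooth Legendre-type costs with positive second derivative.

\begin{lemma}[Gauges]\label{lem.gauge}
Let Assumption \ref{a.cost} hold. (i) An admissible gauge exists. (ii) If all costs are regular, the gauge with $h(a)=e^{1-1/a}$ on $(0,1]$ is admissible. If moreover $\nu=1$ on all non-affine pieces, then $h=\sat$ is admissible.
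\end{lemma}

Fix an admissible gauge and put $\psi(a)=\int_0^a|h|$. This is an odd increasing bijection of $\R$. On $[0,\infty)$ it is convex and satisfies $\psi(a)\le ah(a)$.

Node $i$ has a gain $\gamma_i\ge1$, and the line $k$ joining $i$ and $j$ uses $g_k=\gamma_i+\gamma_j$. We write $\underline\gamma$ and $\bar\gamma$ for the smallest and largest node gain. Given a signal $u(t)\in\R^n$, the routing dynamics have two states $s_k,v_k$ on each line and produce a candidate flow $\mu$:
\begin{equation}\label{routing}
\begin{aligned}
\mu_k&=v_k+f_k, & f_k&=\psi^{-1}(s_k),\\
\dot s_k&=g_k^2\bigl([B^T\zeta]_k-p_k\bigr)-g_kh(f_k),\qquad & p_k&\in\partial\mc P_k^{2g_k}(\mu_k),\\
\dot v_k&=g_k\sigma_k, & \sigma_k&\in\Sgn(s_k),\\
r&=B\mu+u, & \zeta_i&\in-\gamma_i\Sgn(r_i).
\end{aligned}
\end{equation}

\begin{proposition}[Tracking]\label{prop.track}
Let Assumption \ref{a.cost} hold, let $h$ be admissible, let $\mc D\subset\mc O$ be compact and let $\ell>0$. There is $\gamma_0$ with the following property. Suppose that $u:[t_0,\infty)\to\mc D$ is Lipschitz with $\|\dot u\|_1\le\ell$. Suppose that the gains are piecewise constant and nondecreasing, with $\underline\gamma\ge\gamma_0$, $\bar\gamma\le2\underline\gamma$ and $\int_{t_0}^\infty dt/\bar\gamma=\infty$. Then every solution of \eqref{routing} satisfies $s(t)=0$ and $\mu(t)\in\Lambda(u(t))$ from some finite time on.
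\end{proposition}

The cost dissipates nothing along the optimal set, so the proof compares $\mu$ with an optimal flow that is selected anew at each instant. Lemma~\ref{lem.static}(iii) keeps this flow close to $\mu$. When $\mu$ is far from optimal relative to the size of $f$, the cost makes the Lyapunov function decrease. Otherwise the decrease comes from the motion of $v$ and from the term $-g_kh(f_k)$.

\begin{proof}
Set
\[
M=2m+2,\qquad\beta=\frac1{576\,mM^2},\qquad\delta=2M\beta,\qquad C=\frac1\beta+2M .
\]
Take $R,c$ from Definition~\ref{def.gauge} for $\mc D$ and $C$, and let
\[
\gamma_0=\max\{1,\ R,\ 2\ell/\beta,\ (6mM+C)/c\}.
\]
Note that $\bar\gamma\le g_k\le2\bar\gamma$ and $\ell/g_k\le\beta/2$.

\emph{Step 1: the Lyapunov function.} Let $Y(y)=y+\beta\sat y$. For $a\ge0$ let $H(a)=\int_0^a\tau h(\tau)\,d\tau$ and $\Psi(a)=\int_0^a\psi$. For scalars $s=\psi(f)$ and $y$, define
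\[
w(s,y)=\int_0^s\psi^{-1}(\tau)\,d\tau-sy+\int_0^y\psi(Y(\tau))\,d\tau .
\]
This function is $C^1$, with $\partial_sw=f-y$ and $\partial_yw=\psi(Y(y))-\psi(f)$. The first integral equals $H(|f|)$. The second is at most $\Psi(|Y(y)|)$, and it exceeds $\Psi(|y|)$ if $y\ne0$. Young's inequality $|sy|\le H(|f|)+\Psi(|y|)$ therefore gives
\begin{equation}\label{wbound}
0\le w(s,y)\le2H(|f|)+2\Psi(|Y(y)|),\qquad w(s,y)=0\iff s=y=0 .
\end{equation}
Along a solution, put
\[
W(t)=\min_{\lambda\in\Lambda(u(t))}\ \sum_kg_k^{-2}\,w(s_k,\lambda_k-v_k).
\]
Let $\lambda^*$ be a minimizer at the time considered, and abbreviate
\[
y=\lambda^*-v,\quad Y_k=Y(y_k),\quad\Delta=\dist(\mu,\Lambda(u)),\quad\theta=\min\{1,\|f\|\},\quad N=\min\{1,\max_k|Y_k|\}.
\]
Observe that $f-y=\mu-\lambda^*$.

\emph{Step 2: its derivative.} An increase of the gains does not increase $W$. Between gain changes, $W$ is locally Lipschitz by Lemma~\ref{lem.static}(ii). By the same lemma, $\Lambda(u(t+\tau))$ contains a point within $\ell\tau$ of $\lambda^*$. Inserting this point in the definition of $W(t+\tau)$ and letting $\tau\downarrow0$ gives, almost everywhere,
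\[
\dot W\le-(\mu-\lambda^*)^T(p-B^T\zeta)+\sum_k Q_k/g_k,
\]
where
\[
Q_k=(y_k-f_k)h(f_k)-\sigma_k\bigl(\psi(Y_k)-\psi(f_k)\bigr)+\frac{\ell}{g_k}\bigl|\psi(Y_k)-\psi(f_k)\bigr| .
\]
The vector $p-B^T\zeta$ is a subgradient of the convex function
$\mu\mapsto\sum_k\mc P_k^{2g_k}(\mu_k)+\sum_i\gamma_i|[B\mu+u]_i|$.
This function is at least $F_R(\cdot,u)$ everywhere, and it is at most $J(u)$ at $\lambda^*$. Hence \eqref{growth} yields
\begin{equation}\label{Wdot}
\dot W\le-c\Delta h(C\Delta)+\sum_kQ_k/g_k .
\end{equation}

\emph{Step 3: location of the minimizer.} The function $\lambda_k\mapsto w(s_k,\lambda_k-v_k)$ is strictly decreasing to the left of $\xi_k=v_k+Y^{-1}(f_k)$ and strictly increasing to its right. Since $|Y^{-1}(f_k)|\le|f_k|$, we have $\|\xi-\mu\|\le\beta\theta$. Apply Lemma~\ref{lem.static}(iii) with a point $\lambda'\in\Lambda(u)$ nearest to $\mu$. It gives
\[
\|y-f\|=\|\lambda^*-\mu\|\le m(\Delta+\beta\theta)+\Delta .
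\]
Moreover $|\sat y_k|\le\theta+|y_k-f_k|$, so $|Y_k-f_k|\le2|y_k-f_k|+\beta\theta$. It follows that
\begin{equation}\label{close}
|y_k-f_k|\le\eta,\qquad|Y_k-f_k|\le\eta,\qquad\text{where }\eta=M(\Delta+\beta\theta).
\end{equation}
Since $\psi'=|h|$ and $h$ is nondecreasing, this implies
\begin{equation}\label{crude}
Q_k\le3\eta\,h(|f_k|+\eta).
\end{equation}

\emph{Step 4: decrease.} We claim that almost everywhere
\begin{equation}\label{decay}
\dot W\le-\frac{\beta}{48\bar\gamma}\bigl(\theta h(\theta)+\psi(N)\bigr).
\end{equation}

Suppose first that $\Delta\ge\beta\theta$. Then $\eta\le2M\Delta$, and both $\theta$ and $N$ are at most $\theta+\eta\le C\Delta$. Because $h$ is constant on $[1,\infty)$, also $h(|f_k|+\eta)\le h(\theta+\eta)\le h(C\Delta)$. Thus
\[
\sum_kQ_k/g_k\le\frac{6mM}{\bar\gamma}\,\Delta h(C\Delta),\qquad\theta h(\theta)+\psi(N)\le2C\Delta h(C\Delta).
\]
Now \eqref{decay} follows from \eqref{Wdot} and $c\bar\gamma\ge6mM+C$.

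Suppose next that $\Delta<\beta\theta$, so that $\theta>0$ and $\eta\le\delta\theta$. Call line $k$ \emph{large} if $|f_k|\ge2\delta\theta$. Consider a large line with $f_k>0$. Then $\sigma_k=1$ and $Y_k\ge y_k\ge f_k/2$, and
\[
\sat y_k\ge\tfrac12\sat f_k\ge\delta\theta\ge|Y_k-f_k| .
\]
By convexity,
\[
D_k:=\psi(|Y_k|)-\psi(|f_k|)-h(|f_k|)\bigl(|Y_k|-|f_k|\bigr)\ge0 .
\]
Substituting this in $Q_k$ gives
\begin{align*}
Q_k&\le-\beta h(f_k)\sat y_k-D_k+\frac\ell{g_k}\bigl(h(f_k)|Y_k-f_k|+D_k\bigr)\\
&\le-\frac\beta4\,h(|f_k|)\sat|f_k|-\frac12D_k .
\end{align*}
The final bound also holds for a large line with $f_k<0$, because $Q_k$ is unchanged when $f_k,y_k,\sigma_k$ all change sign. A line with $|f_k|=\|f\|$ is large and has $h(|f_k|)\sat|f_k|=\theta h(\theta)$.

For a line that is not large, \eqref{crude} and the monotonicity of $h(a)/a$ give
\[
Q_k\le3\delta\theta\,h(3\delta\theta)\le9\delta^2\theta h(\theta).
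\]
Since $18m\delta^2=\beta/8$, summing over all lines yields
\begin{equation}\label{sumQ}
\sum_kQ_k/g_k\le-\frac1{2\bar\gamma}\Bigl(\frac\beta8\,\theta h(\theta)+\frac12\sum_{k\text{ large}}D_k\Bigr).
\end{equation}
It remains to bound $\psi(N)$. If $N\le\theta$, then $\psi(N)\le\theta h(\theta)$. If $N>\theta$, then $\theta=\|f\|<1$, and a line with $|Y_k|\ge N$ is large by \eqref{close}. For this line, $\psi(N)\le\psi(|Y_k|)\le2\theta h(\theta)+D_k$. In either case
\[
\theta h(\theta)+\psi(N)\le3\theta h(\theta)+\sum_{k\text{ large}}D_k,
\]
so \eqref{decay} follows from \eqref{Wdot} and \eqref{sumQ}.

\emph{Step 5: finite time.} Define
\[
\Theta(W)=\frac{W}{\psi(1)}+4m\,H^{-1}\Bigl(\frac W{4m}\Bigr)+4m\,\Psi^{-1}\Bigl(\frac W{4m}\Bigr).
\]
This function is continuous and increasing, it vanishes at $0$, and it is $C^1$ for $W>0$.

Let $W>0$. If $\theta=1$ or $N=1$, then $\theta h(\theta)+\psi(N)\ge\psi(1)$. Otherwise \eqref{wbound} gives $W\le2m(H(\theta)+\Psi(N))$, so $\theta\ge H^{-1}(W/4m)$ or $N\ge\Psi^{-1}(W/4m)$. Both $H'(a)=ah(a)$ and $\Psi'=\psi$ are increasing. In each of these three cases, the corresponding term of $\Theta'$ shows that
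\[
\Theta'(W)\bigl(\theta h(\theta)+\psi(N)\bigr)\ge1 .
\]
By \eqref{decay}, $\Theta(W)$ decreases at rate at least $\beta/(48\bar\gamma)$ while $W>0$. Since $\int dt/\bar\gamma=\infty$, the nonincreasing function $W$ reaches zero in finite time and stays there. By \eqref{wbound}, $W=0$ means $s=0$ and $\mu=v=\lambda^*\in\Lambda(u)$.
\end{proof}

\section{Feedback Controller Design}\label{sec.feedback}

We now generate $u$ from the measured levels. The goal is the following strengthening of \cite[Definition~1]{BDA}.

\begin{definition}
A controller solves the time-varying optimal distribution problem \emph{in finite time} if closed-loop solutions exist and each maximal solution has the following properties. It is defined and bounded on $[0,\infty)$. Its flow $\lambda(t)$ is continuous and satisfies \eqref{box}. There is $T<\infty$, depending on the solution, such that for all $t\ge T$,
\[
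\text{(i) }\ x(t)=x^{\rm avg}(0)\1,\qquad\text{(ii) }\ \lambda(t)\in\Lambda(d(t)).
\]
\end{definition}

Each node runs an observer with states $\hat x_i,\hat d_i$, and each line keeps a balancing state $b_k$. With $\chi(a)=\sat\sg{a}{1/3}$, the controller consists of \eqref{routing} and
\begin{equation}\label{ctrl}
\begin{aligned}
\dot{\hat x}_i&=[B\lambda]_i+\hat d_i+\gamma_i\sg{x_i-\hat x_i}{1/2},\qquad&
\dot{\hat d}_i&\in\gamma_i\Sgn(x_i-\hat x_i),\\
\dot b_k&=g_k^{-1}[B^Tq]_k-\sg{b_k}{1/2}, & q&=B\chi(B^Tx),\\
\lambda_k&=\min\{\bar\lambda_k,\max\{\underline\lambda_k,\mu_k\}\}, & u&=\hat d+Bb .
\end{aligned}
\end{equation}
Node $i$ is \emph{quiet} at time $t$ if $x_i=\hat x_i$, $r_i=0$, and $s_k=0$ on all its lines. Once per unit of time, on a timer with arbitrary phase, node $i$ updates its gain by
\begin{equation}\label{gain}
\gamma_i^+=\max\Bigl\{\gamma_i+\alpha_i,\ \max_{j\text{ adjacent to }i}\gamma_j\Bigr\}.
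\end{equation}
Here $\alpha_i=0$ if the node has been quiet at all times since its previous update (or since time $0$), and $\alpha_i=1$ otherwise.

All signals are exchanged between a line and its end nodes, or between adjacent nodes. Apart from the common gauge, a line uses only its own cost. Neither $d$ nor the constants $L$ and $\epsilon$ appear.

\begin{theorem}[Feedback Controller]\label{thm}
Consider the network \eqref{plant} under Assumptions \ref{a.lip}--\ref{a.cost}, and let $h$ be an admissible gauge, as provided by Lemma~\ref{lem.gauge}.
\begin{enumerate}
\item[(a)] The controller \eqref{routing}, \eqref{ctrl}, \eqref{gain} solves the time-varying optimal distribution problem in finite time, for all initial levels and all initial controller states with $\gamma_i(0)\ge1$. The gains change only finitely often.
\item[(b)] There is $\gamma_*$, depending only on the network, the costs, $h$, $L$ and $\epsilon$, such that the same holds without \eqref{gain} when all gains are fixed at a common value $\gamma\ge\gamma_*$.
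\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: existence and growth of the gains.} In one unit of time, each node updates once and takes on at least the earlier gains of its neighbors. Hence $\bar\gamma(t+1)\le\bar\gamma(t)+n$ and $\underline\gamma(t+n)\ge\bar\gamma(t)$. This gives
\begin{equation}\label{gainfacts}
\int_0^\infty\frac{dt}{\bar\gamma}=\infty,\qquad\bar\gamma(t)\le\underline\gamma(t)+n^2\quad\text{for }t\ge n .
\end{equation}
Both statements are trivial in case (b).

Between updates, the closed loop is an upper semicontinuous inclusion with nonempty compact convex values. On a bounded time interval, $\dot s$, $\dot v$ and $\dot{\hat d}$ are bounded, hence so are $\lambda$ and $\dot x$. The equations for $\hat x$ and $b$ have sublinear growth. Maximal solutions therefore exist on $[0,\infty)$. By construction, the flow is continuous and satisfies \eqref{box}.

\emph{Step 2: the observer.} Suppose that $\gamma_i\ge\max\{40,2L\}$ from some time on. We show that $\hat x_i=x_i$ and $\hat d_i=d_i$ after a finite time. Write $\gamma=\gamma_i$, and in this step let
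\[
a=\gamma^2(x_i-\hat x_i),\quad z=\sg{a}{1/2},\quad y=d_i-\hat d_i,\quad U=\tfrac23|a|^{3/2}-ay+\tfrac23|y|^3 .
\]
By Young's inequality, $U$ is positive definite. Between updates we have $\dot a=\gamma^2(y-z)$, $a\dot y\le-\gamma z^2/2$ and $|\dot y|\le3\gamma/2$. Since $\partial_yU=a+2(\sg y2-\sg z2)$,
\begin{align*}
\dot U&\le-\gamma^2(y-z)^2-\tfrac12\gamma z^2+3\gamma|y-z|\bigl(2|z|+|y-z|\bigr)\\
&\le-\gamma\bigl((\gamma-39)(y-z)^2+\tfrac14z^2\bigr)\le-c_0\gamma\,U^{2/3},
\end{align*}
with an absolute constant $c_0>0$.

The inequality $2|ay|\le|a|^{3/2}+2|y|^3$ shows that $a\,\partial_aU\le3U$. Hence $U(\kappa a,y)\le\kappa^3U(a,y)$ for $\kappa\ge1$, and $U^{1/3}/\gamma^2$ does not increase at an update. Between updates, this quantity decreases at rate at least $c_0/(3\gamma)$ while it is positive. By \eqref{gainfacts}, it vanishes after a finite time.

\emph{Step 3: large gains make all nodes quiet.} Let $\mc D\subset\mc O$ be a compact neighborhood, relative to $\mc R(B)$, of the set $\mc D_0$ in Proposition~\ref{prop.feas}. Let $\gamma_0$ be given by Proposition~\ref{prop.track} for $\mc D$ and $\ell=nL+1$. Choose $\gamma_*\ge\max\{\gamma_0,40,2L,6m^2\}$ so large that $\mc D_0+Bb\subset\mc D$ whenever $\|b\|\le(2m/\gamma_*)^2$.

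Suppose that $\underline\gamma\ge\gamma_*$ and $\bar\gamma\le2\underline\gamma$ from some time on. Since $\|q\|\le m$, we then have $|g_k^{-1}[B^Tq]_k|\le m/\gamma_*$. So $|b_k|$ decreases at rate at least $m/\gamma_*$ while it exceeds $(2m/\gamma_*)^2$. Together with Step~2, this shows that after a finite time
\[
\|b\|\le(2m/\gamma_*)^2,\qquad\|\dot b\|\le3m/\gamma_*,\qquad\hat x=x,\qquad\hat d=d .
\]
From then on $u=d+Bb$ lies in $\mc D$, and $\|\dot u\|_1\le nL+6m^2/\gamma_*\le\ell$. Proposition~\ref{prop.track} gives $s=0$ and $r=0$ after a further finite time. Thus all nodes are quiet from some time on.

\emph{Step 4: the gains settle.} In case (b), Step~3 applies directly. In case (a), suppose that there are infinitely many updates with $\alpha_i=1$. Then $\bar\gamma\to\infty$, and by \eqref{gainfacts} the hypothesis of Step~3 holds. All nodes are then quiet from some time on, which is a contradiction. So only finitely many updates have $\alpha_i=1$. Consequently all nodes are quiet from some time on, and \eqref{gain} makes the gains equal and constant in finite time.

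In both cases there is therefore a time $T_1$ after which all nodes are quiet and all $g_k$ equal one constant $g$.

\emph{Step 5: quiet nodes route optimally.} For $t\ge T_1$, the identity $\hat x=x$ forces $\hat d=d$. The identity $s=0$ forces $p=B^T\zeta$ almost everywhere. Since $|[B^T\zeta]_k|\le g<2g$, property \eqref{env} gives $[B^T\zeta]_k\in\partial\mc P_k(\mu_k)$. In particular, $\mu$ lies in the box and $\lambda=\mu$. With $r=0$ and \eqref{kkt}, we obtain for almost all $t\ge T_1$
\begin{equation}\label{reduced}
\lambda\in\Lambda(d+Bb),\qquad\dot x=-Bb,\qquad\dot b=g^{-1}B^Tq-\sg b{1/2}.
\end{equation}

\emph{Step 6: balancing.} Let $e=B^Tx$ and
\[
V=\sum_k\Bigl(\int_0^{e_k}\chi+\frac g2b_k^2\Bigr),\qquad Z=x^T(BB^T)^\dagger Bb,
\]
where $\dagger$ denotes the pseudoinverse. By \eqref{reduced}, $\dot V=-g\sum_k|b_k|^{3/2}$, so $e$ and $b$ are bounded. The positive constants $c_1,c_2,\dots$ below may depend on these bounds and on $g$.

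On the bounded range of $e$, both $e^T\chi(e)$ and $\sum_k\int_0^{e_k}\chi$ are comparable to $\|e\|^{4/3}$. Hence $V$ is comparable to $\|e\|^{4/3}+\|b\|^2$. Also $\|(BB^T)^\dagger x\|\le c_1\|e\|$. It follows that
\[
|Z|\le c_2V^{5/4},\qquad\frac{d}{dt}V^{5/4}\le-c_3\|b\|^2 .
\]
Since $q\in\mc R(B)$, we have $x^T(BB^T)^\dagger BB^Tq=x^Tq=e^T\chi(e)$. Young's inequality then gives
\[
\dot Z\ge g^{-1}e^T\chi(e)-c_4\|b\|^2-c_4\|e\|\,\|b\|^{1/2}\ge c_5\|e\|^{4/3}-c_6\|b\|^2 .
\]
For small $\kappa>0$, the function $\tilde V=V^{5/4}-\kappa Z$ is comparable to $V^{5/4}$ and satisfies $\dot{\tilde V}\le-c_7\tilde V^{4/5}$. Hence $e=0$ and $b=0$ after a finite time $T$.

Proposition~\ref{prop.feas}(i) now gives $x(t)=x^{\rm avg}(0)\1$ for $t\ge T$. By \eqref{reduced}, $\lambda(t)\in\Lambda(d(t))$ for almost all $t\ge T$. This extends to all $t\ge T$ by continuity and Lemma~\ref{lem.static}(ii). Finally, after $T$ the gains and $\hat x=x$ are constant, $s=b=0$, $\hat d=d$, and $v=\lambda\in\Lambda(d(t))$. The last set is bounded uniformly in $t$ by Lemma~\ref{lem.static}(ii). The solution is therefore bounded.
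\end{proof}

\begin{remark}
The variables $\zeta_i$ keep the meaning of prices that they have in \cite{BDA}. By Step~5, they are optimal dual variables for almost all $t\ge T$. They are selections from a relay rather than states, so they can follow a jump of the optimal prices without delay. They act on the flows only through the integrators $s_k$, which is why the flows remain continuous.
\end{remark}

\begin{remark}
Rule \eqref{gain} tests whether signals vanish exactly, so measurement noise can make the gains grow without bound. The fixed-gain controller of part (b) contains no such test. We make no claim about its accuracy under noise or sampling. Note also that a flow may touch its capacity bound during the transient, even if the cost is infinite there.
\end{remark}

\section{Design Example}\label{sec.example}

Take the triangle network of \cite{BDA}, with
\[
B=\begin{bmatrix}-1&0&1\\1&-1&0\\0&1&-1\end{bmatrix},
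\]
but give every line a finite capacity and a piecewise linear cost:
\[
\mc P_1(a)=\mc P_2(a)=|a|\ \text{ on }[-1,1],\qquad\mc P_3(a)=\max\{2|a|,\,4|a|-2\}\ \text{ on }[-3,3].
\]
Let $d=(\omega,0,-\omega)^T$, where $\omega(t)$ is any Lipschitz signal with values in $[1/2,3]$. Assumptions~\ref{a.lip}--\ref{a.cost} hold with $\epsilon=1$.

The flows that meet the demand have the form $\lambda=(a,a,a-\omega)^T$. For $\omega<2$, every $a$ between $\max\{0,\omega-1\}$ and $\min\{1,\omega\}$ is optimal, and \eqref{kkt} forces $\zeta_3-\zeta_1=2$. For $\omega>2$, the only optimum is $a=1$, and $\zeta_3-\zeta_1=4$. So the optimal flow is not unique when $\omega<2$, and no continuous optimal price trajectory exists when $\omega$ crosses $2$. A controller whose prices are continuous states, such as that of \cite{BDA}, cannot reproduce these prices.

By Lemma~\ref{lem.gauge}(ii) we may take $h=\sat$. Then
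\[
\psi^{-1}(s)=\begin{cases}\sg{2s}{1/2},&|s|\le\frac12,\\ s+\frac12\operatorname{sign}s,&|s|>\frac12,\end{cases}
\qquad
\partial\mc P_1^{2g_1}(a)=\begin{cases}\Sgn(a),&|a|<1,\\ [1,2g_1]\operatorname{sign}a,&|a|=1,\\ \{2g_1\operatorname{sign}a\},&|a|>1,\end{cases}
\]
and the marginal costs of the other lines are formed in the same way. This specifies the controller completely. Theorem~\ref{thm} gives equal levels and optimal flows after a finite time, however often $\omega$ crosses $2$.

\section{Conclusions}

We constructed a distributed controller that balances an inventory network and routes an unknown supply optimally after a finite time, without ever violating a line capacity. It applies to all closed, convex and coercive line costs, and to all bounded, Lipschitz, balanced supplies with a uniform cut margin. For costs that are not regular, our gauge comes from a compactness argument and depends on the whole network. It remains open whether each line can always choose a gauge from its own cost alone. The accuracy attainable under noise and sampling also remains to be determined.

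\appendix
\section{Conformal Decomposition and Proof of Lemma \ref{lem.static}}

We use the flow decomposition theorem \cite[Theorem~3.5]{AMO}, applied after orienting each line along its flow. Every $z\in\R^m$ is a finite sum $\sum_jt_jz^j$ with $t_j>0$, where each $z^j\in\{0,\pm1\}^m$ is the signed indicator of a path or of a cycle. The terms \emph{conform} to $z$, meaning that $z^j_kz_k>0$ whenever $z^j_k\ne0$. Cycles satisfy $Bz^j=0$, and there are at most $m$ of them. The weights of the paths sum to $\frac12\|Bz\|_1$.

(i) The function $J$ is convex on $\mc R(B)$ and finite on the relatively open set $\mc O$. Its subdifferential within $\mc R(B)$ is therefore nonempty on $\mc O$ and bounded on compact subsets \cite[Theorems~23.4 and~24.7]{RockCA}. Choose $-\zeta(d)\in\partial J(d)$. For every $\lambda$,
\[
\mc P(\lambda)\ge J(-B\lambda)\ge J(d)+\zeta(d)^T(B\lambda+d),
\]
with equality on $\Lambda(d)$. So each optimal flow minimizes $\mc P(\lambda)-\zeta(d)^TB\lambda$, which is \eqref{kkt}. The converse was noted in Section~\ref{sec.routing}.

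(ii) Choose $\lambda'\in\Lambda(d')$ nearest to $\lambda$ in the $1$-norm, and decompose $\lambda'-\lambda$. Suppose that a cycle $z$ occurs, with weight $t$. The vectors $\lambda+tz$ and $\lambda'-tz$ lie componentwise between $\lambda$ and $\lambda'$, and their sum is $\lambda+\lambda'$. By convexity of each $\mc P_k$,
\[
\mc P(\lambda+tz)+\mc P(\lambda'-tz)\le\mc P(\lambda)+\mc P(\lambda').
\]
Since $\mc P(\lambda+tz)\ge\mc P(\lambda)$, the flow $\lambda'-tz$ belongs to $\Lambda(d')$. It is nearer to $\lambda$, a contradiction. So only paths occur, and $\|\lambda'-\lambda\|\le\frac12\|d-d'\|_1$.

(iii) The vector $\lambda^*-\lambda'$ decomposes into at most $m$ cycles. Let $z$ be one of them, with weight $t$. By (i), $\Lambda(d)$ is the intersection of a box with $\{B\lambda+d=0\}$, so it contains $\lambda^*-\tau z$ for $0\le\tau\le t$. If $z_k(\lambda_k^*-\xi_k)>0$ on every line of the cycle, a small $\tau>0$ would lower the objective. Hence some line of the cycle has $z_k(\lambda^*_k-\xi_k)\le0$. For this line,
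\[
t\le z_k(\lambda_k^*-\lambda_k')\le z_k(\xi_k-\lambda_k')\le\|\xi-\lambda'\| .
\]
Summing over the cycles proves the claim.\qed

\section{Exact Penalties and Proof of Lemma \ref{lem.gauge}}

We first verify \eqref{env}. Let $p\in\partial\mc P_k(a)$ with $|p|\le R$. For all $a',a''$,
\[
\mc P_k(a')+R|a''-a'|\ge\mc P_k(a)+p(a''-a).
\]
Hence $\mc P_k^R(a)=\mc P_k(a)$ and $p\in\partial\mc P_k^R(a)$. Conversely, let $p\in\partial\mc P_k^R(a)$ with $|p|<R$, and let $a'$ attain the minimum defining $\mc P^R_k(a)$. Then
\[
\mc P_k(a')\ge\mc P_k^R(a')\ge\mc P_k(a')+R|a-a'|+p(a'-a).
\]
So $a'=a$, and $p\in\partial\mc P_k(a)$ follows from $\mc P_k\ge\mc P_k^R$. These two facts also describe $\mc P_k^R$. It equals $\mc P_k$ on the closed interval where $\partial\mc P_k$ meets $[-R,R]$, and it is affine with slope $\pm R$ on either side.

Let $\mc D\subset\mc O$ be compact, and take $R\ge2\sup_{\mc D}\|\zeta(d)\|+1$. For $d\in\mc D$ and $\lambda\in\Lambda(d)$, put
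\[
G_k(a)=\mc P_k^R(a)-\mc P_k(\lambda_k)-[B^T\zeta(d)]_k(a-\lambda_k).
\]
By \eqref{env}, $G_k$ is convex and nonnegative, and it vanishes at $\lambda_k$. With $r=B\mu+d$,
\begin{equation}\label{exact}
F_R(\mu,d)-J(d)=\sum_kG_k(\mu_k)+\zeta(d)^Tr+R\|r\|_1\ge\sum_kG_k(\mu_k)+\|r\|_1 .
\end{equation}
By \eqref{env} and \eqref{kkt}, the left side vanishes exactly when $\mu\in\Lambda(d)$.

(i) Choose nonempty compact sets $\mc D_1,\mc D_2,\ldots\subset\mc O$ such that every compact subset of $\mc O$ lies in one of them, and choose $R_j$ for $\mc D_j$ as above. For $a>0$ let
\[
\rho_j(a)=a^{-1}\min\{F_{R_j}(\mu,d)-J(d):\ d\in\mc D_j,\ \dist(\mu,\Lambda(d))=a\}.
\]
The constraint set is compact by Lemma~\ref{lem.static}(ii), and the objective is continuous and positive on it. So $\rho_j(a)>0$. Moving $\mu$ toward a nearest point of $\Lambda(d)$ and using convexity shows that $\rho_j$ is nondecreasing. For $0<a\le1$ define
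\[
\rho(a)=\min_{1\le j\le1/a}\rho_j(a^2),\qquad h_0(a)=a\int_0^a\rho,\qquad h(a)=h_0(a)/h_0(1).
\]
The function $\rho$ is positive and nondecreasing. Hence $h$ extends to a gauge, and $h_0\le\rho$.

Let $\mc D\subset\mc D_j$ and $C\ge1$, and put $\Delta_0=1/(jC^2)$. For $0<\Delta\le\Delta_0$ we have $h_0(C\Delta)\le\rho_j(C^2\Delta^2)\le\rho_j(\Delta)$. For $\Delta\ge\Delta_0$ we have $\rho_j(\Delta)\ge\rho_j(\Delta_0)h(C\Delta)$. Thus \eqref{growth} holds with $R=R_j$ and $c=\min\{h_0(1),\rho_j(\Delta_0)\}$.

(ii) Fix $\mc D$ and $R$ as in \eqref{exact}. Take a compact interval that contains every number within distance $1$ of a component of an optimal flow for some $d\in\mc D$. On this interval, each $\mc P_k^R$ consists of finitely many pieces of the two kinds allowed for regular costs. Let $\nu$ be the largest exponent that occurs, or $\nu=1$ if all pieces are affine. We prove that
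\begin{equation}\label{poly}
F_R(\mu,d)-J(d)\ge c\,\Delta\min\{1,\Delta\}^\nu .
\end{equation}
This suffices, because for each gauge in the statement $h(C\Delta)$ is at most a constant multiple of $\min\{1,\Delta\}^\nu$.

Let $\lambda\in\Lambda(d)$ be nearest to $\mu$ in the $1$-norm. If $\|r\|_1\ge\Delta$, then \eqref{exact} gives \eqref{poly}. Otherwise the decomposition of $\mu-\lambda$ contains a cycle $z$ with weight $t\ge\Delta/(2m)$. Since $Bz=0$,
\[
\phi(\tau):=\sum_kG_k(\lambda_k+\tau z_k)=\sum_k\mc P_k^R(\lambda_k+\tau z_k)-J(d).
\]
This function is convex with $\phi(0)=0$, and conformity gives $\phi(t)\le\sum_kG_k(\mu_k)$. It is positive on $(0,t]$, because a zero would give an optimal flow nearer to $\mu$.

Let $0<\tau\le\min\{1,t\}$. The interval $[0,\tau]$ splits into at most $K$ subintervals on which each summand stays within one piece, where $K$ does not depend on $\mu$ or $d$. One subinterval has length at least $\tau/K$. If all summands are affine there, the slope of $\phi$ is a positive member of a fixed finite set of signed sums of slopes. Otherwise the slope increases across the subinterval by at least a fixed multiple of $(\tau/K)^\nu$. In both cases, the left derivative of $\phi$ at $\tau$ is at least $c'\tau^\nu$, with $c'>0$ independent of $\mu$ and $d$. Integration and convexity give $\phi(t)\ge c't\min\{1,t\}^\nu/(\nu+1)$. Together with \eqref{exact} and $t\ge\Delta/(2m)$, this proves \eqref{poly}.\qed

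\end{document}
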